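# Using Duality to Count the Ratios of Generalized Fractional Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many ratios are needed to write a quasiconvex function as a convex generalized fractional program, if auxiliary variables and an increasing rescaling are allowed. Consider functions that are quasiconvex on an open convex neighborhood of a compact convex set, and whose only stationary points in that set are minimizers. If the gradient is Hölder continuous with exponent $0<\alpha<1$, then $(32/\alpha)^3$ ratios suffice in every dimension, while some functions of two variables need at least $1/\alpha$. For $0.998<\alpha<1$ the worst case is exactly two. Hölder continuity is the precise threshold: every concave modulus of continuity that is not of Hölder type admits a function for which no finite number of ratios suffices. Finally, for every positive matrix we give a generalized linear fractional program whose partial dual needs one ratio, while the number needed by its standard dual is the nonnegative rank of the matrix.

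**Key words:** Generalized fractional programming, quasiconvexity, duality, convexifiability, nonnegative rank.

## 1. Introduction

Generalized fractional programming deals with minimizing the largest of several ratios. Under the usual convexity assumptions the objective is in general only quasiconvex, yet much of convex programming survives. There are parametric algorithms (Crouzeix *et al.*, 1985), and there is a gap-free dual whose Lagrangian is again a ratio (Jagannathan and Schaible, 1983).

Barros *et al.* (1996b) showed how to solve this standard dual, and compared it with the partial dual of Barros *et al.* (1996a). Their comparison displays one problem in three forms. A program with $m$ linear ratios in $n$ variables has a standard dual with $n+1$ ratios, and a partial dual with one ratio for each feasible point. The number of ratios thus depends on the description. This suggests asking how many ratios a given quasiconvex function really needs, and whether finitely many are enough.

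The closest classical question asks when a quasiconvex function becomes convex after an increasing rescaling (de Finetti, 1949; Fenchel, 1953). Criteria were given by Kannai (1977) and Schaible and Zang (1980), and they can fail even for analytic functions without stationary points. General quasiconvex programs are therefore treated by surrogate duality (Luenberger, 1968), which keeps a constraint in the inner problem. Gap-free fractional duals are known for some special nonconvex ratios, see Xia (2020). Counting the pieces of a description with auxiliary variables goes back to Yannakakis (1991), who counted linear inequalities. In our setting all convex constraints are free and only ratios are counted. We know of no earlier study of this count.

Our main result concerns differentiable quasiconvex functions near a compact convex set, with no stationary points other than minimizers. A concave modulus of continuity for the gradient guarantees finitely many ratios if and only if it is of Hölder type. For exponent $0<\alpha<1$ the worst-case number lies between $1/\alpha$ and $(32/\alpha)^3$, and the upper bound does not depend on the dimension or on the Hölder constant. Consequently, after rescaling, these functions have a gap-free standard dual under all strictly feasible convex constraints.

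Section 2 recalls the two duals and gives a dual description of representations by ratios. Section 3 constructs the representations. Section 4 proves lower bounds, first in the nonlinear case and then for the standard dual of a linear problem and for generalized eigenvalues. Section 5 states what remains open.

## 2. Generalized Fractional Programming

We write $\Sigma$ for the unit simplex, $\mathbf 1$ for a vector of ones and $\|\cdot\|$ for the Euclidean norm. A pair of $\mathbb R^m$-valued functions $f,g$ on a convex set is called a *convex pair* if, componentwise, one of the following holds:

(C1) $f$ is convex and nonnegative, and $g$ is concave and positive;

(C2) $f$ is convex, and $g$ is affine and positive.

Let $f,g$ be a continuous convex pair on a compact convex set $S\subset\mathbb R^n$. Let $h:\mathbb R^n\to\mathbb R^r$ be convex and put $\mathcal X:=\{x\in S:h(x)\le0\}$. The convex generalized fractional program and its parametric function are

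$$\min_{x\in\mathcal X}\max_i\frac{f_i(x)}{g_i(x)},\qquad F(\lambda):=\min_{x\in\mathcal X}\max_i\{f_i(x)-\lambda g_i(x)\}.\tag{P}$$

The partial dual and the standard dual maximize, over $y\in\Sigma$ and $z\ge0$, the respective functions

$$c(y):=\min_{x\in\mathcal X}\frac{y^\top f(x)}{y^\top g(x)},\qquad d(y,z):=\min_{x\in S}\frac{y^\top f(x)+z^\top h(x)}{y^\top g(x)}.$$

Both attain the optimal value of (P) under the *strong Slater condition*, which requires $h(\hat x)<0$ for some $\hat x\in S$ (Barros *et al.*, 1996b).

In the rest of this section $S$ is any convex set and $\psi:S\to\mathbb R$ is any function.

DEFINITION 1. An *$m$-ratio representation* of $\psi$ consists of a convex set $W\subset S\times\mathbb R^k$, for some $k$, and a convex pair $\hat f,\hat g:W\to\mathbb R^m$ such that

$$\psi(x)=\min_{w:(x,w)\in W}\ \max_i\frac{\hat f_i(x,w)}{\hat g_i(x,w)}\qquad\text{for all }x\in S.\tag{1}$$

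The *ratio number* $\rho(\psi)$ is the least $m$ such that $\phi\circ\psi$ has an $m$-ratio representation for some strictly increasing $\phi:\psi(S)\to\mathbb R$. It is infinite if there is no such $m$.

It turns out that only the denominators matter. We call $g:S\to(0,\infty)^m$ *admissible* for $\psi$ if every finite convex combination $\bar x=\sum_j\theta_jx_j$ of points of $S$ satisfies

$$\psi(\bar x)\le\max_i\frac{\sum_j\theta_jg_i(x_j)\psi(x_j)}{\sum_j\theta_jg_i(x_j)}.\tag{2}$$

No continuity or concavity of $g$ is required.

PROPOSITION 2. *The function $\psi$ has an $m$-ratio representation if and only if some $g:S\to(0,\infty)^m$ is admissible for it. If $S$ is compact and $\psi$ is continuous, then also the following hold.*

*(a) If $g$ is admissible and takes values in $[1/R,R]^m$ for some $R$, then $\psi$ has a representation with $m$ linear ratios, $2m$ auxiliary variables and compact $W$.*

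*(b) A function $g:S\to(0,\infty)^m$ is admissible if and only if, for every convex $h$ satisfying the strong Slater condition,*

$$\min_{x\in S,\ h(x)\le0}\psi(x)=\max_{y\in\Sigma,\ z\ge0}\ \inf_{x\in S}\left\{\psi(x)+\frac{z^\top h(x)}{y^\top g(x)}\right\}.\tag{3}$$

*Proof.* Given (1), choose a minimizer $w(x)$ and put $g(x):=\hat g(x,w(x))$. For $\bar w:=\sum_j\theta_jw(x_j)$ we have

$$\hat f(\bar x,\bar w)\le\sum_j\theta_j\psi(x_j)g(x_j),\qquad \hat g(\bar x,\bar w)\ge\sum_j\theta_jg(x_j).$$

Under (C1) the numerators are nonnegative, and under (C2) the second relation is an equality. In both cases (2) follows.

Conversely, let $g$ be admissible and let $W$ be the convex hull of the points $(x,\psi(x)g(x),g(x))$. Then (2) says that $\psi(x)\le\max_iu_i/v_i$ for all $(x,u,v)\in W$, and equality holds at the generating points. This gives (1). Under the assumptions of (a) the inequality extends to the closure of $W$, which is compact.

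For (b), let $\lambda$ be the left side of (3). Every infimum on the right is at most $\lambda$. If $g$ is admissible, no convex combination of the vectors $((\psi(x)-\lambda)g(x),h(x))$ is strictly negative, since the corresponding $\bar x$ would be feasible with $\psi(\bar x)<\lambda$. Separation gives a nonzero $(y,z)\ge0$ with

$$(\psi(x)-\lambda)y^\top g(x)+z^\top h(x)\ge0\qquad\text{on }S.$$

Taking $x=\hat x$ shows that $y\ne0$, and normalizing $y$ gives (3).

Now assume (3), fix a convex combination $\bar x=\sum_j\theta_jx_j$, and let $h$ have the $2n$ components $\pm(x-\bar x)_l-\varepsilon$. The last displayed inequality holds for some $y\in\Sigma$ and $z\ge0$, with the corresponding optimal value $\lambda_\varepsilon$. Average it over the points $x_j$. Since $\sum_j\theta_jh(x_j)<0$, the right side of (2) is at least $\lambda_\varepsilon$. This value tends to $\psi(\bar x)$ as $\varepsilon\downarrow0$. ∎

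The right side of (3) is the standard dual with $f=\psi g$. Hence, for continuous $\psi$ on a compact set, $\rho(\psi)$ is also the least number of ratios that makes the standard dual of a rescaling of $\psi$ exact for all such $h$. For $m=1$ and $g\equiv1$, (3) is ordinary Lagrangian duality and (2) is convexity.

The next lemma describes admissibility by multipliers. Its inequalities are vector versions of those of Afriat (1967).

LEMMA 3. *Let $g:S\to(0,\infty)^m$.*

*(a) Suppose that for every $x\in S$ that does not minimize $\psi$ there are an affine function $\ell_x$ with $\ell_x(x)=0$ and a nonzero $y(x)\ge0$ such that*

$$\ell_x(x')\le(\psi(x')-\psi(x))\,y(x)^\top g(x')\qquad\text{for all }x'\in S.\tag{4}$$

*Then $g$ is admissible.*

*(b) Let $g$ be admissible and $\lambda>\inf_S\psi$. If an affine function $\ell$ is nonpositive on $\{x\in S:\psi(x)\le\lambda\}$, then there is $y\ge0$ with*

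$$\ell(x)\le(\psi(x)-\lambda)\,y^\top g(x)\qquad\text{for all }x\in S.\tag{5}$$

*Proof.* (a) Inequality (2) is trivial if $\bar x$ is a minimizer. Otherwise, averaging (4) gives $y(\bar x)^\top\sum_j\theta_j(\psi(x_j)-\psi(\bar x))g(x_j)\ge0$. So some component of the sum is nonnegative, which is (2).

(b) No convex combination of the vectors $((\psi(x)-\lambda)g(x),-\ell(x))$ is strictly negative, since this would give $\psi(\bar x)<\lambda$ and $\ell(\bar x)>0$. Hence $(\psi-\lambda)y^\top g\ge\zeta\ell$ on $S$ for some nonzero $(y,\zeta)\ge0$. A point with $\psi(x)<\lambda$ excludes $\zeta=0$, and we divide by $\zeta$. ∎

## 3. Using Duality to Construct Representations

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. The class $\mathcal Q(\omega)$ consists of the functions $\psi$ on compact convex sets $S$, of any finite dimension, that satisfy the following assumptions:

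(A1) $\psi$ extends to a differentiable quasiconvex function on an open convex set $\mathcal K\supset S$, with $\|\nabla\psi(x)-\nabla\psi(x')\|\le H\omega(\|x-x'\|)$ on $\mathcal K$ for some $H>0$;

(A2) every $x\in S$ with $\nabla\psi(x)=0$ minimizes $\psi$ on $S$.

In this section $0<\alpha<1$ and $\psi\in\mathcal Q(t^\alpha)$. Increasing affine rescalings do not affect (2), so we assume $\min_S\psi=0$ and $\max_S\psi\le1$. For $\nabla\psi(x)\ne0$ put

$$\ell_x(x'):=\frac{\nabla\psi(x)^\top(x'-x)}{\|\nabla\psi(x)\|}.$$

By quasiconvexity, $\ell_x\le0$ at all points of $\mathcal K$ where $\psi\le\psi(x)$. For $M>0$ we also introduce

$$\kappa_M(\tau):=\begin{cases}\tau(1+M|\tau|^\alpha)&\text{if }\tau\ge0,\\ \tau/(1+M|\tau|^\alpha)&\text{if }\tau<0.\end{cases}$$

The first step removes the dimension from the problem.

LEMMA 4. *Let $x,x'$ range over $S$ with $\nabla\psi(x)\ne0$, and put $\tau:=\psi(x')-\psi(x)$. For every $\eta>0$ there is $M$ such that*

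$$\|\nabla\psi(x')\|\,\ell_x(x')\le\kappa_M(\tau)\qquad\text{whenever }\|\nabla\psi(x')\|\ge\eta.\tag{6}$$

*Moreover, there is $c_0>0$ such that*

$$\ell_x(x')\le c_0\tau\qquad\text{whenever }\tau\le0.\tag{7}$$

*Proof.* Choose $\varepsilon>0$ so that the closed $\varepsilon$-neighborhood of $S$ lies in $\mathcal K$. For $\|w\|\le\varepsilon$ we have

$$\psi(x'+w)\le\psi(x')+\nabla\psi(x')^\top w+H\|w\|^{1+\alpha}.$$

Write $G:=\|\nabla\psi(x')\|$ and $\nu:=\nabla\psi(x)/\|\nabla\psi(x)\|$.

Let $\tau\le0$ and $s:=|\kappa_M(\tau)|/G$, where $M\ge\max\{1/(\eta\varepsilon),H\eta^{-1-\alpha}\}$. Then $s\le|\tau|/\eta$ and $s\le1/(M\eta)\le\varepsilon$. Therefore

$$\psi(x'+s\nu)-\psi(x')\le sG(1+H\eta^{-1-\alpha}|\tau|^\alpha)\le|\tau|.$$

It follows that $\ell_x(x')+s=\ell_x(x'+s\nu)\le0$, which is (6).

For $\tau>0$ put $M_0:=H(2/\eta)^{1+\alpha}$, and choose $\tau_0>0$ with $M_0\tau_0^\alpha\le1$ and $2\tau_0\le\eta\varepsilon$. If $\tau\le\tau_0$, then $s:=\kappa_{M_0}(\tau)/G\le2\tau/\eta\le\varepsilon$ and

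$$\psi(x'-s\nabla\psi(x')/G)\le\psi(x')-\tau-M_0\tau^{1+\alpha}+Hs^{1+\alpha}\le\psi(x).$$

As $\ell_x$ has Lipschitz constant one, $\ell_x(x')\le s$. This gives (6) for $M\ge M_0$. The left side of (6) is bounded, so a further increase of $M$ covers $\tau>\tau_0$.

Finally, let $1/c_0\ge1/\varepsilon$ be a Lipschitz constant of $\psi$ on the $\varepsilon$-neighborhood. For $\tau\le0$ we have $\psi(x'+c_0|\tau|\nu)\le\psi(x)$, and (7) follows. ∎

Comparing (6) with (4), we see that we need positive vector functions $y,\gamma$ of one variable with

$$\kappa_M(t-s)\le(t-s)\,y(s)^\top\gamma(t)\qquad\text{for all }s,t\in[0,1].\tag{8}$$

If $\alpha$ were one, the scalars $e^{-Ms}$ and $e^{Mt}$ would satisfy (8). For $\alpha<1$ the kernel $y(s)^\top\gamma(t)$ has to cross the level one with infinite slope at every point of the diagonal. The main task is to achieve this with finite rank. We first disregard positivity.

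DEFINITION 5. An *order kernel* of size $m$ and exponent $\beta$ is a function

$$K(s,t)=p(s)^\top q(t)+u(s)+v(t),$$

with bounded $p,q:[0,1]\to\mathbb R^{m-1}$ and bounded $u,v:[0,1]\to\mathbb R$, such that for some $c_1>0$

$$\operatorname{sign}(t-s)K(s,t)\ge c_1|t-s|^\beta\qquad\text{for all }s\ne t.$$

Our first construction starts from the known fact that the triangular sign matrix of order $2^N$ is entrywise close to a matrix of rank $O(N^3)$ (Alon *et al.*, 2013; Kashin *et al.*, 2018). We include a proof because we need a zero diagonal. We then use the same coordinates at all scales, an idea familiar from the embedding theorem of Assouad (1983). The terms $u$ and $v$ serve to cancel the interaction between scales.

LEMMA 6. *For every integer $N\ge1$ there is an order kernel of size $24N^3+1$ and exponent $10/N$.*

*Proof.* Put $Q:=2^N$. We first find a matrix $E(i,j)$, $0\le i,j<Q$, of rank at most $24N^3$ such that

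$$E(i,i)=0,\qquad|E(i,j)-\operatorname{sign}(j-i)|\le\tfrac12.\tag{9}$$

Let $i_1,\dots,i_N$ be the binary digits of $i$, most significant first, and let $i|\nu$ be the word $i_1\dots i_{\nu-1}$. Put $L:=12N^2$. For each binary word $\pi$ of length less than $N$, draw an independent uniform vector $e_\pi\in\{-1,1\}^L$. Define

$$E(i,j):=\frac1L\sum_{\nu=1}^N(j_\nu-i_\nu)\,e_{i|\nu}^\top e_{j|\nu}.$$

This matrix is antisymmetric and has rank at most $2NL$.

For $i\ne j$, the terms before the first differing digit vanish, and that digit contributes $\operatorname{sign}(j-i)$. The later terms add up to $1/L$ times a sum of at most $NL$ independent random signs. By Hoeffding's inequality, their total exceeds $1/2$ in absolute value with probability at most $2e^{-L/(8N)}=2e^{-3N/2}$. There are fewer than $4^N/2$ unordered pairs, and $4<e^{3/2}$. So (9) holds for some outcome. Fix it, and factor $E(i,j)=p_i^\top q_j$ with vectors in $\mathbb R^{24N^3}$.

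Now fix for every $t\in[0,1]$ an expansion $t=\sum_{l\ge0}t_lQ^{-l-1}$ in base $Q$, and put

$$p(s):=\sum_l32^{-l}p_{s_l},\qquad u(s):=-\sum_{l>l'}32^{-l-l'}E(s_l,s_{l'}),$$

$$q(t):=\sum_l32^{-l}q_{t_l},\qquad v(t):=-\sum_{l<l'}32^{-l-l'}E(t_l,t_{l'}).$$

These functions are bounded, and $K(s,t)=\sum_{l,l'\ge0}32^{-l-l'}D_{ll'}$, where

$$D_{ll'}=\begin{cases}E(s_l,t_{l'})-E(t_l,t_{l'})&\text{if }l<l',\\ E(s_l,t_l)&\text{if }l=l',\\ E(s_l,t_{l'})-E(s_l,s_{l'})&\text{if }l>l'.\end{cases}$$

Let $s\ne t$, and let $k$ be the first index with $s_k\ne t_k$. Then $t_k-s_k$ has the sign of $t-s$, and $|t-s|\le Q^{-k}$. We have $D_{ll'}=0$ if $\min\{l,l'\}<k$, and always $|D_{ll'}|\le3$. Separating the term $l=l'=k$ gives

$$\operatorname{sign}(t-s)K(s,t)\ge32^{-2k}\left(\tfrac12-3\left(\left(\tfrac{32}{31}\right)^2-1\right)\right)\ge\tfrac14\,2^{-10k}\ge\tfrac14|t-s|^{10/N}.\qquad∎$$

For exponents close to one, size two is enough. Here we use the area swept out by a lacunary trigonometric curve. The accumulation of area by small fast circles is a standard device in rough path theory (Friz and Victoir, 2010). Related curves in the Heisenberg group are studied by Antonelli and Young (2024).

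LEMMA 7. *There is an order kernel of size two and exponent $\beta=0.998$.*

*Proof.* For $j\ge0$ put $p_j(t):=2^{-j\beta/2}\cos2^jt$ and $q_j(t):=2^{-j\beta/2}\sin2^jt$. For all integers $j$ put $\mu_j:=2^{j(1-\beta)-1}$. We have

$$p_i(t)q_j'(t)=2^{-(i+j)\beta/2}\,2^{j-1}\left(\cos(2^i+2^j)t+\cos(2^i-2^j)t\right),$$

and $|2^i-2^j|\ge2^{j-1}$ for $i\ne j$. Hence, with $\delta_{ij}$ the Kronecker symbol, the function $v_{ij}(t):=\int_0^t(\mu_j\delta_{ij}-p_iq_j')$ satisfies $|v_{ij}|\le\frac32\,2^{-(i+j)\beta/2}$. Define

$$K_{ij}(s,t):=v_{ij}(t)-v_{ij}(s)+p_i(s)(q_j(t)-q_j(s)),$$

$$K(s,t):=\sum_{i,j\ge0}K_{ij}(s,t)+(t-s)\sum_{j<0}\mu_j.$$

All series converge absolutely and uniformly. So $K$ has the form required in Definition 5, with scalar $p=\sum p_i$ and $q=\sum q_j$. By the definition of $v_{ij}$ and integration by parts,

$$\mu_j\delta_{ij}(t-s)-K_{ij}(s,t)=\int_s^t(p_i-p_i(s))\,q_j'=\int_s^tp_i'\,(q_j(t)-q_j).\tag{10}$$

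Let $\tau:=|t-s|>0$, choose $J\ge0$ with $2^J\tau\le1<2^{J+1}\tau$, and put $w_j:=2^{-j\beta/2}\min\{1,2^j\tau\}$. Between $s$ and $t$, the functions $p_j$ and $q_j$ have oscillation at most $2w_j$. For $j\le J$ they have total variation at most $w_j$.

It follows that (10) is at most $2w_iw_j$ in absolute value if $\min\{i,j\}\le J$. If $i,j>J$, the definition gives $|K_{ij}|\le5w_iw_j$. Summing two geometric series, we obtain

$$\sum_{j\ge0}w_j\le\left(\frac1{1-2^{-(1-\beta/2)}}+\frac1{1-2^{-\beta/2}}\right)\tau^{\beta/2}\le7\tau^{\beta/2}.$$

Consequently

$$\Big|K(s,t)-(t-s)\sum_{j=-\infty}^J\mu_j\Big|\le245\,\tau^\beta.$$

On the other hand, $2^{1-\beta}-1\le1-\beta$ gives

$$\tau\sum_{j=-\infty}^J\mu_j=\frac{\tau\,2^{(J+1)(1-\beta)}}{2(2^{1-\beta}-1)}\ge\frac{\tau^\beta}{2(1-\beta)}=250\,\tau^\beta.$$

Thus Definition 5 holds with $c_1=5$. ∎

We now put

$$m_\alpha:=\begin{cases}2&\text{if }0.998<\alpha<1,\\ 24(\lfloor10/\alpha\rfloor+1)^3+1&\text{if }0<\alpha\le0.998.\end{cases}$$

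Then $m_\alpha\le(32/\alpha)^3$. By the last two lemmas there is an order kernel of size $m_\alpha$ with some exponent $\beta<\alpha$. Positivity can be obtained without increasing the size.

LEMMA 8. *For every $M>0$ there are $R$ and functions $y,\gamma:[0,1]\to[1/R,R]^{m_\alpha}$ satisfying (8).*

*Proof.* Write $m=m_\alpha$, and let $p_i,q_i$ denote the components of $p,q$ in such a kernel. Take $A\ge1+\sup_{i,s}|p_i(s)|$. For a constant $L$ put

$$e(t):=\frac{L+v(t)-A\,\mathbf 1^\top q(t)}{(2m-1)A},$$

$$y^0(s):=\frac{\big(A\mathbf 1+p(s),\ mA-\mathbf 1^\top p(s)\big)}{L-u(s)},\qquad\gamma^0(t):=\big(e(t)\mathbf 1+q(t),\ e(t)\big).$$

For large $L$, all components lie in a compact subinterval of $(0,\infty)$. Multiplying out gives

$$y^0(s)^\top\gamma^0(t)=1+\frac{K(s,t)}{L-u(s)}.$$

Hence $\operatorname{sign}(t-s)\log(y^0(s)^\top\gamma^0(t))\ge c_2|t-s|^\beta$ for some $c_2>0$.

Since $\beta<\alpha$, there is $L'$ with $c_2\tau^\beta+L'\tau\ge M\tau^\alpha$ on $[0,1]$. The functions $y(s):=e^{-L's}y^0(s)$ and $\gamma(t):=e^{L't}\gamma^0(t)$ then satisfy

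$$\operatorname{sign}(t-s)\log(y(s)^\top\gamma(t))\ge M|t-s|^\alpha\ge\log(1+M|t-s|^\alpha).$$

This implies (8). ∎

We can now prove the representation theorem.

THEOREM 9. *Let $0<\alpha<1$ and $\psi\in\mathcal Q(t^\alpha)$. Then*

$$\rho(\psi)\le m_\alpha\le(32/\alpha)^3,$$

*and the rescaling can be taken continuous and convex. If $\psi$ has no stationary point in $S$, then $\psi$ itself has a representation with $m_\alpha$ linear ratios, $2m_\alpha$ auxiliary variables and compact $W$.*

*Proof.* Write $m=m_\alpha$. If there is no stationary point, apply Lemma 4 with $\eta=\min_S\|\nabla\psi\|$, and then Lemma 8. By (6) and (8), inequality (4) holds with the multiplier $y(\psi(x))$ and with

$$g(x):=\frac{\gamma(\psi(x))}{\|\nabla\psi(x)\|}.$$

Lemma 3(a) and Proposition 2(a) complete this case.

In general, put $S_k:=\{x\in S:2^{-k}<\psi(x)\le2^{1-k}\}$ for $k\ge1$. By (A2) and compactness, the gradient is bounded away from zero on each $S_k$. The preceding argument therefore gives functions $y^k,g^k:S_k\to[1/R_k,R_k]^m$ that satisfy (4) for $x,x'\in S_k$. By (6) there are also constants $C_k$ with

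$$\ell_x(x')\le C_k(\psi(x')-\psi(x))\qquad\text{if }x'\in S_k\text{ and }0<\psi(x)\le\psi(x').\tag{11}$$

Put $G_1:=1$, and choose $G_k>0$ successively so small that for all $j<k$

$$\frac{G_j}{G_kR_jR_k}\ge C_j,\qquad\frac{mR_jR_kG_k}{G_j}\le c_0.$$

Define $y:=y^k/G_k$ and $g:=G_kg^k$ on $S_k$. Let $j<k$. For $x\in S_k$ and $x'\in S_j$ we have $y(x)^\top g(x')\ge C_j$, so (4) follows from (11). For $x\in S_j$ and $x'\in S_k$ we have $y(x)^\top g(x')\le c_0$, so (4) follows from (7). Thus (4) holds whenever neither point is a minimizer.

At the minimizers put $g:=\mathbf 1$. These points are the reason for rescaling. Choose a positive nonincreasing sequence

$$\chi_k\le2^{-k}\min\{1,\ c_0G_k/(mR_k)\},$$

and let $\chi$ on $(0,1]$ interpolate linearly the values $\chi(2^{1-k})=\chi_k$. Its slopes lie in $[0,1]$. Moreover $\chi(\lambda)\le\lambda$, and

$$\chi(\psi(x))\,\|y(x)\|_1\le c_0\psi(x)\qquad\text{if }\psi(x)>0.\tag{12}$$

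Put $\phi(\lambda):=\exp(-\int_\lambda^1ds/\chi(s))$ and $\phi(0):=0$. This function is continuous and strictly increasing. It is convex, because $\phi'=\phi/\chi$ is continuous on $(0,1]$ and $(\log\phi')'=(1-\chi')/\chi\ge0$ between the breakpoints.

We claim that (4) holds for $\phi\circ\psi$ with the multipliers $y(x)/\phi'(\psi(x))$. If $\psi(x')>0$, this follows from the convexity inequality

$$\psi(x')-\psi(x)\le\frac{\phi(\psi(x'))-\phi(\psi(x))}{\phi'(\psi(x))}.$$

If $\psi(x')=0$, the right side of (4) equals $-\chi(\psi(x))\|y(x)\|_1$, which is at least $\ell_x(x')$ by (12) and (7). So $g$ is admissible for $\phi\circ\psi$, and Proposition 2 applies. ∎

Together with Proposition 2(b), this extends the standard dual to objectives that are not given as ratios at all.

COROLLARY 10. *Let $0<\alpha<1$, and let $\psi\in\mathcal Q(t^\alpha)$ have no stationary point in $S$. There are $R$ and a single function $g:S\to[1/R,R]^{m_\alpha}$ such that (3) holds for every convex $h$ satisfying the strong Slater condition. If stationary minimizers are present, the same holds for a continuous strictly increasing rescaling of $\psi$, with $g$ merely positive.*

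Lemma 8 also says something about the parametric function. With one ratio, $F$ is concave. With three ratios it can be very far from concave.

COROLLARY 11. *Let $0<\alpha<1$. Every function $F$ on $[0,1]$ with a negative, $\alpha$-Hölder continuous derivative is the restriction of the parametric function of a program with $m_\alpha+1$ linear ratios on a compact convex set. In particular, with three ratios, $F$ can fail to be a difference of concave functions on every subinterval.*

*Proof.* Choose $\delta>0$ such that $e:=-F'-\delta$ is positive on $[0,1]$. By the mean value theorem there is $M$ with

$$F(s)-F(t)-\delta(t-s)\le e(t)\,\kappa_M(t-s).$$

Take $y,\gamma$ from Lemma 8, scaled reciprocally so that $\|y(s)\|_1\le1$. Put

$$\tilde y(s):=(y(s),1-\|y(s)\|_1)\in\Sigma,\qquad\tilde g(t):=(e(t)\gamma(t),0)+\delta\mathbf 1.$$

Then $F(s)\le F(t)+(t-s)\tilde y(s)^\top\tilde g(t)$.

Consider the ratios $u_i/v_i$ on the closed convex hull of the points $(u,v)=(t\tilde g(t)+F(t)\mathbf 1,\tilde g(t))$. On this compact set we have $v\ge\delta\mathbf 1$ and

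$$\max_i(u_i-sv_i)\ge\tilde y(s)^\top(u-sv)\ge F(s).$$

Equality holds at the generating point with $t=s$. This proves the first statement.

For the second, let $F'$ be the Takagi function minus a large constant. It is Hölder continuous with every exponent below one and is nowhere differentiable. Hence it has bounded variation on no subinterval. ∎

## 4. Lower Bounds on the Number of Ratios

A lower bound has to cover all auxiliary variables and all rescalings, including discontinuous ones. Lemma 3(b) disposes of the auxiliary variables. We dispose of the rescaling by using (5) in both directions between two levels.

### 4.1. Nonlinear Case

We need a packing estimate. Its proof uses the spherical cap geometry familiar from Dudley (1974).

LEMMA 12. *Let $\xi_1,\dots,\xi_N$ lie in the unit ball of $\mathbb R^n$ and let $0<\delta\le1$. If each $\xi_j$, $j\ge2$, has distance at least $\delta$ from the convex hull of its predecessors, then $N\le C\delta^{-(n+1)/2}$, with $C$ depending only on $n$.*

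*Proof.* Let $P_j$ be the convex hull of the first $j$ points, and put $I_j:=\int_{\|w\|\le4}\operatorname{dist}(w,P_j)\,dw$. For $j\ge2$ choose a unit vector $\nu$ with $\nu^\top(\xi_j-\xi)\ge\delta$ for all $\xi\in P_{j-1}$. Consider the cylinder of points

$$w=\xi_j+t\nu+\zeta,\qquad1\le t\le2,\quad\zeta\perp\nu,\quad\|\zeta\|\le\sqrt\delta.$$

It lies in the domain of integration. On it,

$$\operatorname{dist}(w,P_{j-1})\ge t+\delta,\qquad\operatorname{dist}(w,P_j)\le\sqrt{t^2+\delta}\le t+\delta/2.$$

Elsewhere the distance does not increase. So $I_{j-1}-I_j$ is at least a positive multiple of $\delta\cdot\delta^{(n-1)/2}$, while $I_1$ is bounded, with constants depending only on $n$. ∎

THEOREM 13. *Let $\omega$ be a modulus and let $m^*$ be a positive integer or $\infty$. Suppose that*

$$\limsup_{t\downarrow0}\frac{\omega(t)^m}{t}=\infty\qquad\text{for every positive integer }m\le m^*.$$

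*Then there is $\psi\in\mathcal Q(\omega)$ on $S=[0,1]^2$, without stationary points, such that $\rho(\psi)>m$ for all these $m$.*

*Proof.* The level curves of $\psi$ will be the straight lines through $(0,t)$ and $(1,\sigma(t))$, where

$$\sigma(t):=t+\sum_{k\ge1}\frac{\varepsilon_k}{N_k}\sin^2(\pi N_kt),\qquad\varepsilon_k:=\frac{2^{-k}\,\omega(1/N_k)}{2\pi\,\omega(1)},$$

and $N_1<N_2<\cdots$ are powers of two. Let $\sigma_k$ be the same expression with only the terms of index less than $k$. The derivatives of $\sigma$ and $\sigma_k$ lie in $[\frac12,\frac32]$. Let $L_k$ be a Lipschitz constant of $\log\sigma_k'$. It depends only on the earlier choices, so the hypothesis and the monotonicity of $\omega$ allow us to choose $N_k$ with

$$N_k(\varepsilon_ke^{-L_k})^{\min\{k,m^*\}}\ge k.\tag{13}$$

By concavity, $\omega(1/N)\min\{1,N\tau\}\le\omega(\tau)$. Summing over $k$ shows that $\sigma'$ has modulus of continuity $O(\omega)$.

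On $\mathcal K:=(-1,\frac32)\times\mathbb R$ define $\psi(x)$ as the solution $t$ of

$$\ell_t(x):=x_2-t-x_1(\sigma(t)-t)=0.$$

The $t$-derivative of $\ell_t(x)$ is at most $-\frac14$. So $\psi$ is well defined, and its level sets $\{\psi\le t\}=\{\ell_t\le0\}$ are convex. Its gradient is

$$\nabla\psi(x)=\frac{(t-\sigma(t),\,1)}{1+x_1(\sigma'(t)-1)},\qquad t=\psi(x).$$

This is bounded, nonzero, and has modulus $O(\omega)$. Thus $\psi\in\mathcal Q(\omega)$, and $\psi(S)=[0,1]$.

Suppose that $g$ has finitely many components, say $m\le m^*$, and is admissible for some rescaling $\phi\circ\psi$. For $s\in(0,1)$, Lemma 3(b) gives a multiplier $y(s)$ for $\ell_s$ at the level $\phi(s)$. It is nonzero because $\ell_s$ is positive somewhere on $S$. Put $g^0(t):=g(0,t)$ and $g^1(t):=g(1,\sigma(t))$. Evaluating (5) for $\ell_s$ at $(1,\sigma(t))$, and for $\ell_t$ at $(0,s)$, gives

$$\sigma(t)-\sigma(s)\le(\phi(t)-\phi(s))\,y(s)^\top g^1(t),$$

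$$t-s\ge(\phi(t)-\phi(s))\,y(t)^\top g^0(s).$$

Multiply the second inequality by the positive number $[s,t]:=(\sigma(t)-\sigma(s))/(t-s)$ and combine it with the first. Since $\phi(t)-\phi(s)$ has the sign of $t-s$, we obtain

$$(t-s)\left(y(s)^\top g^1(t)-[s,t]\,y(t)^\top g^0(s)\right)\ge0\qquad\text{for }s\ne t.\tag{14}$$

This inequality no longer contains $\phi$.

Next we make the functions in (14) bounded. For a positive integer $R$, let $E_R$ be the set of $s$ for which $\|y(s)\|_1$ and all components of $g^0(s)$ and $g^1(s)$ lie in $[1/R,R]$. These sets cover $(0,1)$. By Baire's theorem, some $E_R$ is dense in an interval $J\subset(0,1)$ of length $|J|>0$. For each $s\in J$, replace $(y,g^0,g^1)(s)$ by a limit of its values along a sequence in $E_R$ tending to $s$. The bounds then hold on all of $J$, and (14) remains valid there by passing to the limit.

Fix $k\ge m$, and consider the indices $j$ for which $s_j:=j/N_k$ and $t_j:=(j+\frac12)/N_k$ both lie in $J$. There are at least $|J|N_k-2$ of them. The terms of $\sigma$ with index larger than $k$ vanish at these points. The $k$th term is zero at $s_j$ and equals $\varepsilon_k/N_k$ at $t_j$. Applying the mean value theorem to $\sigma_k$, we get

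$$[s_j,t_i]\le\sigma_k'(s_j)e^{L_k(s_j-t_i)}\quad\text{for }i<j,\qquad[s_j,t_j]\ge\sigma_k'(s_j)e^{L_k(s_j-t_j)}+2\varepsilon_k.$$

Define vectors in $\mathbb R^{2m}$ by

$$p_j:=\big(y(s_j),\,-\sigma_k'(s_j)e^{L_ks_j}g^0(s_j)\big),\qquad q_i:=\big(g^1(t_i),\,e^{-L_kt_i}y(t_i)\big).$$

Since $t_i<s_j<t_j$ for $i<j$, inequality (14) yields

$$p_j^\top q_i\le0\quad\text{for }i<j,\qquad p_j^\top q_j\ge2\varepsilon_k\,y(t_j)^\top g^0(s_j)\ge2\varepsilon_k/R^2.$$

Also $q_i\ge0$, $\|q_i\|_1\le2mR$ and $\|p_j\|\le3mRe^{L_k}$. Hence each point $\xi_j:=q_j/\|q_j\|_1$ has distance at least $\varepsilon_ke^{-L_k}/(3m^2R^4)$ from the convex hull of its predecessors.

These points lie in the unit simplex of $\mathbb R^{2m}$, which is contained in a unit ball of dimension $2m-1$. Lemma 12 and (13) now give

$$|J|N_k-2\le C(\varepsilon_ke^{-L_k})^{-m}\le CN_k/k,$$

with $C$ independent of $k$. This is impossible for large $k$. ∎

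Combining the two theorems, we obtain the main result.

COROLLARY 14. *For a modulus $\omega$ the following are equivalent:*

*(1) every $\psi\in\mathcal Q(\omega)$ has a finite ratio number;*

*(2) the ratio number is bounded on $\mathcal Q(\omega)$, uniformly in the dimension;*

*(3) $\omega(t)=O(t^\alpha)$ as $t\downarrow0$, for some $\alpha>0$.*

*Moreover, for $0<\alpha<1$,*

$$\lceil1/\alpha\rceil\le\max_{\psi\in\mathcal Q(t^\alpha)}\rho(\psi)\le(32/\alpha)^3,$$

*and the maximum equals two if $0.998<\alpha<1$.*

*Proof.* Under the third condition we may take $\alpha<1$ and shrink $\mathcal K$ to a bounded set. Theorem 9 then gives the second condition, which implies the first. If the third condition fails, Theorem 13 applies with $m^*=\infty$, and the first fails. The bounds follow from Theorem 9 and from Theorem 13 with $m^*=\lceil1/\alpha\rceil-1$. ∎

### 4.2. Linear Case

For a maximum of linear ratios the obstruction comes from corners. The nonnegative rank $\operatorname{rank}_+T$ of a nonnegative matrix $T$ is the least $k$ such that $T=PQ$ with $P,Q\ge0$ and $P$ having $k$ columns.

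LEMMA 15. *Let $\psi$ be a function on a convex set $S$, let $T$ be a positive matrix and let $J$ be a nonempty open interval. Suppose that for $s,t\in J$ there are points $x_i(t)\in S$ and affine functions $\ell_{j,s}$ such that*

$$\psi(x_i(t))=t,\qquad\ell_{j,s}\le0\text{ on }\{\psi\le s\},\qquad\ell_{j,s}(x_i(t))=(t-s)T_{ij}.$$

*Then $\rho(\psi)\ge\operatorname{rank}_+T$.*

*Proof.* Let $g:S\to(0,\infty)^k$ be admissible for $\phi\circ\psi$. Lemma 3(b) gives multipliers $y_j(s)\ge0$ for $\ell_{j,s}$, and these are nonzero since $T>0$. For $s<t$, using (5) in both directions gives

$$y_j(t)^\top g(x_i(s))\le\frac{t-s}{\phi(t)-\phi(s)}\,T_{ij}\le y_j(s)^\top g(x_i(t)).$$

As $J$ is uncountable, there are $R$ and infinitely many $s$ for which all $\|y_j(s)\|_1$ and all components of the $g(x_i(s))$ lie in $[1/R,R]$. Choose distinct such $s_1,s_2,\dots$ along which these vectors converge, say to $\bar y_j$ and $\bar g_i$.

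Apply the displayed inequalities to $\{s,t\}=\{s_\nu,s_{\nu+1}\}$. Both outer terms tend to $\bar y_j^\top\bar g_i>0$. So the fraction tends to some $\theta>0$, and $\theta T_{ij}=\bar g_i^\top\bar y_j$ for all $i,j$. Hence $\operatorname{rank}_+T\le k$. ∎

We apply this to the standard dual, considered on $Z:=\{(y,z):y\in\Sigma,\ y>0,\ z\ge0\}$. First we show that it never needs more ratios than (P) has.

PROPOSITION 16. *Suppose that the denominators of (P) factor on $S$ as $g(x)=Pq(x)$, where $q(x)\ge0$ and $P\ge0$ has $k$ columns, none of them zero. Then $\rho(-d)\le k$ on $Z$. In particular, $\rho(-d)\le m$.*

*Proof.* We show that the positive function $(y,z)\mapsto P^\top y$ is admissible for $-d$. Let $(\bar y,\bar z)=\sum_j\theta_j(y_j,z_j)$, and let $\bar x$ attain $\bar d:=d(\bar y,\bar z)$. Then

$$\bar d\,\bar y^\top g(\bar x)=\sum_j\theta_j\left(y_j^\top f(\bar x)+z_j^\top h(\bar x)\right)\ge\sum_j\theta_j\,d(y_j,z_j)\,y_j^\top g(\bar x).$$

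This says that $q(\bar x)^\top\sum_j\theta_j(\bar d-d(y_j,z_j))P^\top y_j\ge0$. Since $q(\bar x)$ is nonnegative and nonzero, some component of the sum is nonnegative. That is (2) for $-d$. For the last statement take $P$ to be the identity. ∎

Now let $B$ be a positive $m\times n$ matrix with rows $b_{i.}$ and columns $b_{.j}$, and consider

$$\min_{0\le x\le\mathbf 1}\ \max_i\frac1{b_{i.}(x+\mathbf 1)}.\tag{P$_B$}$$

Following Barros *et al.* (1996b, Section 3.2), we homogenize the problem to the unit simplex in $(x,x_0)$ and dualize the constraints $x\le x_0\mathbf 1$. The denominators become $B(x+x_0\mathbf 1)$. The minimum defining $d$ is attained at a vertex, so

$$d(y,z)=\min\left\{\frac{1-\mathbf 1^\top z}{y^\top B\mathbf 1},\ \min_j\frac{z_j}{y^\top b_{.j}}\right\}.\tag{15}$$

THEOREM 17. *For every positive matrix $B$, the partial dual of (P$_B$) has $\rho(-c)=1$, while the standard dual (15) has $\rho(-d)=\operatorname{rank}_+B$ on $Z$.*

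*Proof.* The function $c(y)=1/(2y^\top B\mathbf 1)$ is a single linear ratio. Proposition 16 gives $\rho(-d)\le\operatorname{rank}_+B$.

For the converse take positive vectors $y^1,\dots,y^m\in\Sigma$, and let $J:=(-t_0,0)$ with $t_0:=1/(2\max_ib_{i.}\mathbf 1)$. Put

$$x_i(t):=(y^i,-tB^\top y^i),\qquad\ell_{j,s}(y,z):=-s\,y^\top b_{.j}-z_j.$$

By (15), Lemma 15 applies to $\psi=-d$ with $T_{ij}=(y^i)^\top b_{.j}$. As each $y^i$ tends to the $i$th unit vector, $T$ tends to $B$.

The matrices of nonnegative rank at most $k$ form a closed set. Indeed, after normalizing the columns of the left factor to have sum one, both factors remain bounded along a convergent sequence. Hence $\operatorname{rank}_+B\le\rho(-d)$. ∎

For a nonsingular square $B$, dualizing the constraints therefore raises the number of ratios from one to $m$. No auxiliary variables or rescaling can undo this increase.

Lemma 15 also applies to the largest generalized eigenvalue (Boyd and El Ghaoui, 1993), which is a maximum of infinitely many linear ratios. We use the following theorem of Braun *et al.* (2015). Fix $\theta\ge1$, and consider a nonnegative matrix indexed by $a,b\in\{0,1\}^n$. If its entries equal $\theta$ when $a^\top b=0$ and $\theta-1$ when $a^\top b=1$, then its nonnegative rank is $2^{\Omega(n)}$.

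COROLLARY 18. *On the compact convex set of pairs of symmetric matrices of order $n+1$ with $0\preceq U\preceq V$ and $n^{-1}I\preceq V\preceq(n+2)I$, the function*

$$\psi(U,V):=\max_{w\ne0}\frac{w^\top Uw}{w^\top Vw}$$

*has ratio number at least $2^{\Omega(n)}$.*

*Proof.* For $a,b\in\{0,1\}^n$ put $V_a:=\binom1a\binom1a^{\top}+I/n$ and $w_b:=\binom1{-b}$. Apply Lemma 15 with $J=(0,1)$, the points $(tV_a,V_a)$ and the functions $w_b^\top(U-sV)w_b$. The resulting matrix is

$$T_{ab}=(1-a^\top b)^2+(1+\mathbf 1^\top b)/n.$$

Adding a nonnegative matrix of rank at most one turns it into $(1-a^\top b)^2+2$. The quoted theorem applies with $\theta=3$. ∎

## 5. Conclusions

Convex generalized fractional programming covers far more than its definition suggests. Under (A1) and (A2), every quasiconvex function with a Hölder continuous gradient has, after rescaling, a representation whose number of ratios depends only on the Hölder exponent. No weaker modulus guarantees even a finite number. For the linear programs (P$_B$), the same count separates the partial dual from the standard dual exactly.

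We have not determined the growth of the worst-case number between $1/\alpha$ and a multiple of $1/\alpha^3$. The constants $32$ and $0.998$ were not optimized, and the exact range of exponents for which two ratios suffice is open. The representations are convex hulls, and we do not claim that they can be optimized over efficiently.
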